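\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newenvironment{Proof}{\noindent Proof: }{\hspace{\stretch{1}}$\square$\medskip}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A simple global stability condition for RED\\ using the packet-level mean field limit of TCP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability conditions for RED (Random Early Detection) usually come from linearizing a fluid model of TCP. Reynier took the acknowledgement clock and the maximum window $W$ into account in such a model and proposed, for one latency, a bound of order $1/W$ on the slope of RED.

This article starts from the packets. We consider $N$ self-clocked connections with finitely many, otherwise arbitrary, latencies. They share a FIFO router that marks packets and never overflows. The marking probability is a Lipschitz function of the averaged queue, at most $1/2$, with an arbitrarily small positive floor. We derive the mean field equations of this system and give a closed formula, up to an absolute constant, under which the queue converges in time average to its fixed point as $N$ and the time horizon grow, from any initial state. The formula involves only the extreme latencies, and every such marking profile satisfies it if the averaging is slow enough.

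Without averaging, the formula asks for a slope of order $1/W^2$, and this order cannot be improved. Above it, two latencies that differ by a fraction of order $1/W$ can make the fixed point linearly unstable.
\end{abstract}

\noindent\textbf{Key-words:} TCP, AQM, RED, mean field, ACK clock, entropy

\tableofcontents

\section{Introduction}

\subsection{TCP router control issue}
RED \cite{FJ93} signals congestion with a probability that grows with a moving average of the queue. When it works, the queue settles, the link stays full and the delay is constant. Otherwise the queue oscillates. An administrator has to choose the slope $\epsilon$ of the profile and the rate $\lambda$ of the average without knowing the latencies of the users or the state of the network. A useful rule should therefore cover every mixture of latencies and every initial state, and it should be a statement about the protocol rather than about one approximation of it.

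\subsection{Previous works and motivation}
The classical rule of Hollot, Misra, Towsley and Gong \cite{HMTG01} is local, and it rests on the Little-like formula that equates the rate of a source with its window divided by its round-trip time (RTT). The mean field model of \cite{BMR02} uses the same formula. McDonald and Reynier proved convergence to that model \cite{MR06}. They stressed that they started from a fluid system, that a derivation from packets was missing, and that stability results might be very sensitive to the simplifications made.

Reynier \cite{Rey06} then replaced the Little-like formula by a delay line and included the maximum window $W$. For one latency $T$ and no averaging, an approximate linearization led him to the rule
\begin{equation}\label{eq:Reynier}
\epsilon<\frac{1.7}{(T+Q_{max})\,W}.
\end{equation}
For mixed latencies he suggested using their harmonic mean. Three questions remain. What is the mean field limit of the packet system? Does a closed formula make it globally stable? Is a mixture of latencies really equivalent to a single one?

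\subsection{Outline}
Section \ref{sec:model} defines the packet system and derives its limit. Section \ref{sec:fixed} studies the fixed point and the response of one source. Section \ref{sec:stab} proves the stability condition. Section \ref{sec:mix} shows what can happen with two latencies when the condition is violated.

\subsection{New results}
Theorem \ref{Thm:limit} gives the mean field equations. In the limit each connection sends its whole window at one instant, and these instants are transported by the map $t\mapsto t+T_j+Q(t)$.

The main result is theorem \ref{Thm:main}. Let $C$ be the capacity per connection, let $R=T_{max}+W/C$, which bounds every RTT, and let $\sigma=R/T_{min}$. For the two versions of Reno defined below, the condition is
$$\epsilon\,\sigma R\,W^2\,\min(1,\ \lambda\,\sigma R\,W)\le c_1,$$
where $c_1>0$ is an absolute constant. Under it, the time-averaged distance between the queue and its fixed point tends to zero as $N$ and the time horizon tend to infinity, whatever the initial state. The number of latencies, their proportions and their arithmetic relations play no role, and the queuing delay is part of the RTT. The theorem also covers other finite-state window algorithms, under two assumptions stated in section \ref{sec:model}.

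Theorem \ref{Thm:unstable} shows that, without averaging, two nearly equal RTTs close to $\tau$ can be linearly unstable as soon as $\epsilon\tau W^2>4\pi^2$ (for even $W\ge10$). So the power $W^2$ above is optimal, and \eqref{eq:Reynier} does not extend to mixed latencies. Averaging is often considered harmful \cite{HMTG02,MR06}. Here it is what allows a steep profile to be stable for all mixtures.

These results have the following restrictions. Packets are marked and not dropped, and the buffer never overflows. Sliding-window sources need a positive floor on the marking probability, whose size does not enter the condition. The number of latencies stays fixed as $N$ grows. No rate of convergence is given, and the constants in the stability condition are not optimized.

\section{Model and equations}\label{sec:model}

\subsection{The router}
There are $N$ connections in $J$ classes. Class $j$ has propagation delay $T_j>0$, and its proportion tends to $\nu_j>0$. A FIFO router serves $NC$ packets per second. When a packet of class $j$ leaves it, the packets released by its acknowledgement (ACK) enter the queue $T_j$ seconds later. A connection has at most $W$ packets in flight, and the buffer can hold them all. The queue $Q^N(t)$ is measured in seconds, so $0\le Q^N\le W/C$. We put
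$$R=T_{max}+W/C,\qquad \sigma=R/T_{min}.$$

The averaged queue $\tilde Q^N\in[0,W/C]$ has derivative $\lambda(Q^N-\tilde Q^N)$, where $\lambda\in(0,\infty]$. The value $\lambda=\infty$ means $\tilde Q^N=Q^N$. A packet entering at time $t$ is marked with probability $K^N(t)=f(\tilde Q^N(t-))$. The profile $f$ is nondecreasing and $\epsilon$-Lipschitz, with values in $[0,1/2]$. For RED with a floor $p_0$,
\begin{equation}\label{eq:RED}
f(q)=p_0+\min\big(p_{max},\ \epsilon\,(q-Min_{th})_+\big),\qquad \epsilon=\frac{p_{max}}{Max_{th}-Min_{th}}.
\end{equation}

\subsection{Evolution of congestion window sizes}
The packets of a connection are grouped in \emph{rounds}: round $k+1$ consists of the packets released by the ACKs of round $k$. All sources run the same algorithm, with a finite state space. A round in state $s$ has $w(s)\in\{1,\dots,W\}$ packets, and the next state is a function of $s$ and of their marks. The way the new packets are shared among the ACKs is arbitrary, as long as it is causal. Let $P_K$ be the transition matrix from one round to the next when marks are independent with probability $K$.

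\paragraph{Two versions of Reno.}
In \emph{sliding Reno}, each ACK of a normal round of size $v$ releases one packet. The last one releases two if no packet of the round was marked and $v<W$. If a packet was marked, the next round, again of size $v$, is a recovery round. Its marks are ignored and only its first, third, \dots\ ACKs release a packet. A normal round of size $\lceil v/2\rceil$ follows.

In \emph{batch Reno}, which follows the rounds of \cite{PFTK98}, the last ACK of a round of size $v$ releases the whole next round. Its size is $\min(v+1,W)$ if there was no mark, and $\lceil v/2\rceil$ otherwise.

We write $d$ for the number of recovery rounds, so $d=1$ in the first version and $d=0$ in the second. ``Reno'' means either of them.

\paragraph{Assumptions.}
\begin{itemize}
\item[(A1)] Either the packets of a round are always released together, or $f(0)>0$ and there is $\ell$ such that $\ell$ fully marked rounds lead from any state to a state with $w=1$.
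\item[(A2)] There is $A\ge1$ such that, for each $K$ in the range of $f$, some number $F(K)\in[1,W]$ satisfies
$$\max_s|P_K^iw(s)-F(K)|\le AW e^{-i/(AF(K))}\qquad(i\ge0).$$
\end{itemize}
Thus $F(K)$ is the stationary mean window. Reno satisfies (A1), provided $f(0)>0$ in the sliding version. By Doeblin's argument, (A2) holds for some $A$ whenever a long enough run of unmarked rounds leads all states to the same state. Theorem \ref{Thm:Reno} will show that for Reno $A$ is an absolute constant.

\subsection{Mean field equations}
Let $a_{j,s}(t)$ be the rate, divided by $N$, at which rounds of class $j$ in state $s$ reach the queue. Write $a_j$ for the row vector $(a_{j,s})_s$, and
$$n_j=\sum_sa_{j,s},\qquad n=\sum_jn_j,\qquad B=\frac1C\sum_ja_jw,\qquad \Phi_j(t)=t+T_j+Q(t).$$
With $K=f(\tilde Q)$ and $\tilde Q'=\lambda(Q-\tilde Q)$, the equations are, for almost every $t$:
\begin{gather}
y:=1+Q'=B+I,\qquad 0\le I\le1,\qquad IQ=0,\label{eq:queue}\\
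a_j(\Phi_j(t))\,y(t)=a_j(t)P_{K(t)},\label{eq:transport}\\
\int n_j(u)\,\mathbf 1_{\{u\le t<\Phi_j(u)\}}\,du=\nu_j.\label{eq:mass}
\end{gather}
Here $I$ is the idle fraction of the link. Equation \eqref{eq:transport} is the ACK clock, and \eqref{eq:mass} says that each connection has one round in progress. By Fubini's theorem, \eqref{eq:mass} is equivalent to
\begin{equation}\label{eq:massG}
\int n_j\,(G\circ\Phi_j-G)=\nu_j\int G'\qquad\text{for all $G\in C^1$ with $G'$ integrable.}
\end{equation}

A \emph{stationary solution} is a random solution on the whole real line whose law is invariant under time shifts, with $Q,\tilde Q\in[0,W/C]$ and with the $a_{j,s}\ge0$ bounded by a constant. Any sustained oscillation, seen from a random time, is described by such a solution.

\subsection{From packets to the mean field}
Let $X^N_{j,s}$ be the measure that has mass $1/N$ at the entry time of the first packet of each round of class $j$ in state $s$.

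\begin{Thm}\label{Thm:limit}
Assume (A1). Take any initial states and any $t_N\to\infty$, and move the origin of time to an independent uniform point of $[0,t_N]$. Then $(Q^N,\tilde Q^N,X^N)$ is tight, for locally uniform convergence of functions and vague convergence of measures. Every limit point has the form $(Q,\tilde Q,a\,dt)$ and is a stationary solution.
\end{Thm}

\begin{Proof}
In this proof constants may depend on everything except $N$. We ignore a bounded initial period, which the shift sends to $-\infty$. Attach $W$ independent uniform variables to each round, and mark its $i$-th packet if the $i$-th variable is at most the value of $K^N$ when the packet enters.

\emph{Tightness.} The ACKs of one class are at least $1/(NC)$ apart, and each releases at most $W$ packets. So at most $JW(NCh+1)$ packets enter during a closed interval of length $h$. Hence $Q^N$, $\tilde Q^N$ and the primitives of $X^N$ are Lipschitz up to an error $O(1/N)$. This gives tightness and bounded densities. The limits are stationary because $t_N\to\infty$.

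\emph{Rounds become points.} For one connection, let $t_k$ be the entry time of the first packet of round $k$, and $t_k+\delta_k$ that of its last packet. Packets keep their order, so $\delta_k\le R$ and $T_{min}\le t_{k+1}-t_k\le2R$. The departures of round $k$ are spread over at most $\delta_k$ plus the work entering during $[t_k,t_k+\delta_k]$. Therefore
$$\delta_{k+1}\le(1+JW)\Big(\delta_k+\frac1{NC}\Big),\qquad t_{k+1}=t_k+T_j+Q^N(t_k-)+O\Big(\delta_k+\frac1N\Big).$$
In the first case of (A1), $\delta_k=0$. In the second, a block of $\ell$ rounds whose uniform variables are all below $f(0)$ is followed by a round with $\delta=0$, and disjoint blocks are independent. So for fixed $r$ and $k\ge r+O(1)$ we have $\delta_k=O_r(1/N)$, except with probability at most $(1-f(0)^{W\ell})^{\lfloor r/\ell\rfloor}$.

A connection has $O(t_N)$ rounds in $[0,t_N]$. Letting $r$ grow slowly with $N$ and averaging over the shift, we obtain $\beta_N\to0$ with the following property: in any bounded interval around the new origin, the expected number of rounds with $\delta_k>\beta_N$ is $o(N)$.

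\emph{Equations.} Up to these $o(N)$ rounds, the $w(s_k)$ packets of round $k$ enter at time $t_k+o(1)$. The balance of work in the queue then gives \eqref{eq:queue}, since the cumulative idle time is $1$-Lipschitz and grows only when $Q^N=0$. If $G'$ has compact support, each connection satisfies $\sum_k(G(t_{k+1})-G(t_k))=\int G'$. Summing over the class gives \eqref{eq:massG} for such $G$, and hence \eqref{eq:mass}.

Let $\tilde s_{k+1}$ be the state that would follow $s_k$ if all variables of round $k$ were compared with $K^N(t_k)$. The quantities $t_k$, $s_k$, $Q^N(t_k-)$ and $K^N(t_k)$ are determined by the variables of the rounds that began earlier. So for $g$ continuous with compact support, the terms
$$g\big(t_k+T_j+Q^N(t_k-)\big)\,\big(\mathbf 1_{\{\tilde s_{k+1}=s\}}-P_{K^N(t_k)}(s_k,s)\big),$$
listed over all rounds of class $j$ in order of entry, are bounded martingale differences. Only $O(N)$ of them are nonzero, so their sum is $O(\sqrt N)$ in $L^2$. Moreover $\tilde s_{k+1}\ne s_{k+1}$ requires $\delta_k>\beta_N$ or a variable within $O(\beta_N+1/N)$ of $K^N(t_k)$. This concerns $o(N)$ rounds in expectation. In the limit,
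$$\int g\,a_j=\int (g\circ\Phi_j)\,a_jP_K .$$
The map $\Phi_j$ is Lipschitz, nondecreasing and onto, with derivative $y$. By \eqref{eq:queue}, $a_j=0$ almost everywhere on $\{y=0\}$. Take for $g$ the indicator of $[\Phi_j(t),\Phi_j(t')]$ and change variables on the left. This shows that both sides of \eqref{eq:transport} have the same integral over every $[t,t']$.
\end{Proof}

\section{Fixed point}\label{sec:fixed}
From now on $c$ denotes a positive absolute constant, which may change from line to line.

\subsection{Response of one source}
\begin{Lem}\label{Lem:response}
Assume (A2) and put $\Gamma=11A^2W^2$. Let $\kappa,K_1,K_2,\dots$ lie in the range of $f$, and let $\pi_0,\pi_1,\dots$ be probability vectors with $\pi_{i-1}=\pi_iP_{K_i}$. Then
$$\Big|\frac{\pi_0w}{F(\kappa)}-1\Big|\le\sum_{i\ge1}\gamma_i\,|K_i-\kappa|,\qquad \sum_{i\ge u}\gamma_i\le\Gamma e^{-u/(AW)}\quad(u\ge0),$$
where the $\gamma_i>0$ depend only on $\kappa$, $A$, $W$ and $F$. In particular $\log F$ is $\Gamma$-Lipschitz.
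\end{Lem}

\begin{Proof}
We have $\pi_0-\pi_kP_\kappa^k=\sum_{i=1}^k\pi_i(P_{K_i}-P_\kappa)P_\kappa^{i-1}$. A round has at most $W$ packets, so the rows of $P_K-P_\kappa$ have sum zero and $\ell^1$ norm at most $2W|K-\kappa|$. Apply the identity to $w$ and let $k\to\infty$. By (A2), the first bound holds with $\gamma_i=2AW^2F(\kappa)^{-1}e^{-(i-1)/(AF(\kappa))}$. The second follows from $1-e^{-x}\ge x/2$ on $[0,1]$ and $4e<11$. For the last claim, take all $K_i$ equal to $K$ and all $\pi_i$ equal to a stationary law of $P_K$.
\end{Proof}

\subsection{Equilibrium values}
Put
$$\Lambda(x)=\sum_j\frac{\nu_j}{T_j+x},\qquad q(m)=\min\{x\ge0:\ m\Lambda(x)\le C\}.$$
The function $q$ is continuous and nondecreasing, and it maps $[1,W]$ into $[0,W/C]$. It is the queue that the Little-like formula predicts for a mean window $m$. The set of fixed points is
$$\mathcal Q=\{Q^e:\ Q^e=q(F(f(Q^e)))\}.$$
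It is nonempty by continuity, and it is a single point if $F$ is nonincreasing.

\subsection{The case of Reno}
\begin{Thm}\label{Thm:Reno}
For Reno and $K\in[0,1/2]$, (A2) holds with an absolute constant $A$, and $F$ is nonincreasing.
\end{Thm}

\begin{Proof}
We may suppose $W\ge2$. Let $p(v)=1-(1-K)^v$ and $L=\min(W,K^{-1/2})$. A given set of at most $xL^2$ packets is unmarked with probability at least $4^{-x}$. If $L<v\le W$, then $p(v)\ge1-e^{-1/L}\ge1/(2L)$.

\emph{Mixing.} We use Harris' theorem in the form of \cite{HM11}. Suppose a Markov matrix $P$ and a function $V\ge0$ satisfy $PV\le V/2+9$, and that the rows of $P$ indexed by $\{V\le37\}$ have a common minorant of mass $\alpha>0$. Then $P$ has a unique stationary law $\pi$, and $|P^kg-\pi g|\le c_\alpha r_\alpha^k(1+V)$ whenever $|g|\le1+V$, where $c_\alpha$ and $r_\alpha<1$ depend only on $\alpha$.

Define $V$ by $LV=v$ on a normal round of size $v$ and $LV=3v/4+1$ on a recovery round. (In batch Reno all rounds are normal.) On a normal round, $LP_KV\le v+1-vp(v)/4$, and $vp(v)/4\ge(v-L)/(8L)$. On a recovery round, $P_KV\le2V/3$. Hence $P_KV\le(1-\frac1{8L})V+\frac9{8L}$, and $P_K^kV\le V/2+9$ for $k\ge8L$. The states with $V\le37$ have size at most $b=\lceil50L\rceil$.

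If $W\le6b$, take $k=7b$. With probability at least $c$ there is no mark in $k$ rounds, and the chain ends in the normal state $W$.

If $W>6b$, take $k=4b$. Let $x\le b$ be the size of the first normal round. Consider the path with $i$ unmarked normal rounds, then one marked round, and no other mark. If $x+i$ is even, it ends in the normal state $(x-i)/2+k-r$, where $r\in\{1,2,3\}$ counts the marked round and the recovery rounds. Each integer $v\in[k-b,k-b/2]$ is reached by choosing $i=x+2(k-r-v)\in[b-5,3b]$. Along this path the sizes stay below $5b$, and the marked round has size greater than $L$, so the path has probability at least $c/L$. There are at least $b/2$ values of $v$.

In both cases Harris' theorem applies to $P_K^k$ with an absolute $\alpha$. It gives $|P_K^iw-F(K)|\le cWe^{-i/(cL)}$. Finally, from any state of size below $L$, $\lfloor L\rfloor+1$ unmarked rounds lead to a size at least $L$, and they contain at most $4L^2$ packets. So the stationary probability of $\{w\ge L\}$ is at least $4^{-4}/2$, and $L\le cF(K)$. This proves (A2).

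\emph{Monotonicity.} By continuity we may suppose $K>0$. Let $\pi$ be the stationary law of batch Reno and $D(v)=(1-K)^{v(v-1)/2}$. Put $u(v)=\pi(v)/D(v)$ for $v<W$ and $u(W)=\pi(W)p(W)/D(W)$. Summing the balance equations gives
$$u(v)=\sum_{x\le\min(2v,W)}g(x)u(x),\qquad g(x)=\frac{p(x)D(x)}{D(\lceil x/2\rceil)},$$
where the factor $p(x)$ is omitted for $x=W$. So $u$ is the Perron vector of a primitive matrix.

Let $K>\kappa>0$. The ratio $p_K/p_\kappa$ is nonincreasing and at least $1$, and the exponent of $1-K$ in $D(x)/D(\lceil x/2\rceil)$ increases with $x$. Hence $g_K/g_\kappa$ is nonincreasing. If two positive sequences have a nonincreasing ratio, so do their partial sums. Iterating both matrices from a constant vector, we find that $u_K/u_\kappa$ is nonincreasing.

In either version of Reno, the stationary law of the size is proportional to $u(v)D(v)(1+d\,p(v))$, with an extra factor $1/p(W)$ at $v=W$. With $\theta=-\log(1-K)$,
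$$\partial_\theta\log\big(D(v)(1+d\,p(v))\big)=-\frac{v(v-1)}2+\frac{d\,v}{2e^{\theta v}-1},$$
and the increment of this expression from $v$ to $v+1$ is at most $1-v\le0$. So the ratio of the laws for $K$ and $\kappa$ is nonincreasing, which implies $F(K)\le F(\kappa)$.
\end{Proof}

\section{Stability analysis}\label{sec:stab}
We fix a stationary solution and show that its queue is constant. We choose the unit of time so that $R=1$. Then $T_j+Q\le1$ and $1/T_j\le\sigma$. By \eqref{eq:queue} and \eqref{eq:mass}, on every interval of length one,
\begin{equation}\label{eq:local}
\int B\le\int y\le2,\qquad \int n_j\le2\sigma\nu_j .
\end{equation}
For a stationary process $g$, write $\av g=\mathbb E\int_0^1g(t)\,dt$. If $g$ is bounded and uniformly Lipschitz, then $\av{g'}=0$, and more generally $\av{g'\,\Psi(g)}=0$ for every continuous $\Psi$.

\subsection{A first identity}
A growing queue spreads the rounds apart, and a draining queue brings them together. Since their density is bounded, the two effects must balance. The entropy used to express this is adapted from Bramson's work on FIFO networks \cite{Bra96}. We apply it to rounds instead of packets, because changes of window conserve the number of rounds.

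\begin{Lem}\label{Lem:entropy}
$\av{n\log y}=0$, where $n\log y=0$ on $\{y=0\}$.
\end{Lem}

\begin{Proof}
The process $E_j(t)=\int_t^{\Phi_j(t)}n_j\log n_j$ is stationary, bounded and Lipschitz. Summing \eqref{eq:transport} over the states gives $n_j(\Phi_j)\,y=n_j$. Hence $E_j'=y\,(n_j\log n_j)(\Phi_j)-n_j\log n_j=-n_j\log y$.
\end{Proof}

Let $m=CB/n$ be the mean size of the rounds that are entering the queue. A \emph{reference} is a process $\hat m$, jointly stationary with the solution, such that
$$1\le\hat m\le W,\qquad \hat m\text{ is $1$-Lipschitz},\qquad |\eta|\le\tfrac12,\quad\text{where }\eta=\hat m/m-1 .$$
We set $\eta=0$ where $n=0$, so that $n=C(1+\eta)B/\hat m$ everywhere. Given a reference, put
$$\hat q=q(\hat m),\qquad \rho=\hat m'/\hat m,\qquad \Delta=|\eta|\sqrt B,\qquad z=\sqrt y-1,\qquad \|g\|^2=\av{g^2/\hat m}.$$
Since $\hat m(t+u)\le(1+|u|)\,\hat m(t)$, we have
\begin{equation}\label{eq:shift}
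\|g(\cdot+u)\|\le(1+|u|)^{1/2}\|g\|.
\end{equation}
Write $g^\sharp(t)=\sup_{|u|\le1}|g(t+u)|$. Averaging over a unit interval and using \eqref{eq:local} gives
\begin{equation}\label{eq:sharp}
\|g\sqrt B\|\le2\|g^\sharp\|.
\end{equation}
Also $|Q'|=|z|(\sqrt y+1)$ and $|\eta|B=\Delta\sqrt B$. By Cauchy--Schwarz and \eqref{eq:local}, on every unit interval,
\begin{equation}\label{eq:CS}
\int|Q'|\le c\Big(\int z^2\Big)^{1/2},\qquad \int|\eta|B\le c\Big(\int\Delta^2\Big)^{1/2}.
\end{equation}

\begin{Lem}\label{Lem:diss}
For every reference, $\|z\|^2\le4\|\Delta\|\,\|z\|+2\|\rho\|\,\|Q-\hat q\|$.
\end{Lem}

\begin{Proof}
Let $\psi=y\log y-y+1$. The inequality $\log\sqrt y\ge1-1/\sqrt y$ gives $\psi\ge z^2$, and it gives $|y\log y|\le2\sqrt y\,|z|$ for $y\le1$. For $y\ge1$ we have $y\log y=\psi+z(\sqrt y+1)$. So $|y\log y|\le\psi+2\sqrt y\,|z|$ in all cases. On $\{Q>0\}$ we have $y=B$, and therefore
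$$\frac{\hat m}C\,n\log y=Q'+\psi+\eta\,y\log y\ \ge\ Q'+\frac{z^2}2-2\Delta|z|.$$
Almost everywhere on $\{Q=0\}$ we have $y=1$, and the two extreme sides vanish. Divide by $\hat m$ and apply lemma \ref{Lem:entropy}. It remains to note that
$$\av{Q'/\hat m}=\av{\rho\,Q/\hat m}=\av{\rho\,(Q-\hat q)/\hat m},$$
because $\hat q$ is a continuous function of $\hat m$, and to use Cauchy--Schwarz.
\end{Proof}

\subsection{The Little-like formula with an error term}
The Little-like formula is false pointwise: even with a constant queue, $n_j$ can oscillate with period $T_j+Q$. We remove all these oscillations at once by averaging against a kernel whose spectrum lies below every round-trip frequency. This is why the final condition does not depend on $J$. Let $\chi_p$ be the probability density proportional to $(1+|u|)^{-p}$.

\begin{Lem}\label{Lem:Little}
For every reference, $|Q-\hat q|\le c\,\chi_3*g$, where $g=\sigma|Q'|+|\eta|B+|\rho|$.
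\end{Lem}

\begin{Proof}
\emph{Counting rounds.} Fix an even Schwartz function $\varphi\ge0$ of integral $1$, whose Fourier transform is supported in $(-2\pi,2\pi)$. By Poisson summation, $\tau\sum_{k\in\mathbb Z}\varphi(u+k\tau)=1$ for all $u$ and all $\tau\in(0,1]$. So $G(u)=\tau\sum_{k\ge1}\varphi(u-k\tau)$ satisfies
$$G(u+\tau)-G(u)=\tau\varphi(u),\qquad \int G'=1,$$
and $G'(u)=\tau\sum_{k\ge1}\varphi'(u-k\tau)=-\tau\sum_{k\ge0}\varphi'(u+k\tau)$. The two expressions show that $|G'|\le c\chi_5$, uniformly in $\tau$.

Apply \eqref{eq:massG} with $\tau=T_j+Q(0)$. As $\Phi_j(u)-(u+\tau)=Q(u)-Q(0)$, we get from \eqref{eq:local}
$$\Big|\tau\int\varphi\,n_j-\nu_j\Big|\le c\int n_j(u)\chi_5(u)\,|Q(u)-Q(0)|\,du\le c\,\sigma\nu_j\,(\chi_4*|Q'|)(0).$$
Divide by $\tau$ and sum over $j$. The origin is arbitrary, so at all times
$$|\varphi*n-\Lambda(Q)|\le c\,\Lambda(Q)\ \chi_4*g .$$

\emph{Counting packets.} We have $n=C(1+\eta)B/\hat m$ and $|\hat m(0)/\hat m(u)-1|\le(1+|u|)\,|\int_0^u\rho|$. With \eqref{eq:local}, this gives $|\hat m\,(\varphi*n)/C-\varphi*B|\le c\,\chi_4*g$. Now $B=1+Q'-I$. Putting $b=\hat m\Lambda(Q)/C$, we obtain
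\begin{equation}\label{eq:b}
|1-b-\varphi*I|\le c\,(1+b)\,\chi_4*g .
\end{equation}
We shall also use that $\Lambda(x')\le(1-(x'-x))\Lambda(x)$ for $0\le x\le x'\le W/C$, which holds term by term.

\emph{Lower bound on $Q$.} If $Q<\hat q$, then $\hat m\Lambda(\hat q)=C$. So $b>1$ and $\hat q-Q\le1-1/b$. Since $\varphi*I\ge0$, \eqref{eq:b} gives $1-1/b\le c\,\chi_4*g$.

\emph{Upper bound on $Q$.} Let $\beta=(1-b)_+$. At all times,
\begin{equation}\label{eq:beta}
|\beta-\varphi*I|\le c\,\chi_4*g .
\end{equation}
For $b\le2$ this follows directly from \eqref{eq:b}. For $b>2$, \eqref{eq:b} bounds $\chi_4*g$ below by an absolute constant, while $\varphi*I\le1$. Moreover $|\beta'|\le|(\log b)'|\le\sigma|Q'|+|\rho|\le g$.

Suppose $Q(0)>\hat q(0)$. Then $b\le\Lambda(Q)/\Lambda(\hat q)$ at time $0$, so $Q(0)-\hat q(0)\le\min(Q(0),\beta(0))$. As $\varphi$ decays faster than $\chi_4$, there is an absolute $U$ such that $\varphi\le\frac12\chi_4*\varphi$ outside $[-U,U]$.

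If $Q$ vanishes somewhere in $[-U,U]$, then $Q(0)\le\int_{-U}^U|Q'|\le c\,(\chi_3*g)(0)$. Otherwise $I=0$ on $[-U,U]$. Using \eqref{eq:beta} twice, $\chi_4*\chi_4\le c\chi_4$ and $|\beta'|\le g$, we have at time $0$
$$\beta\le\tfrac12\,\chi_4*\varphi*I+c\,\chi_4*g\le\tfrac12\,\chi_4*\beta+c\,\chi_4*g\le\tfrac12\,\beta+c\,\chi_3*g .$$
Hence $\beta(0)\le c\,(\chi_3*g)(0)$.
\end{Proof}

\subsection{Gain of the queue}
\begin{Lem}\label{Lem:gain}
For every reference, $\|Q-\hat q\|\le c\,(\sigma\|\Delta\|+\sigma^2\|\rho\|)$.
\end{Lem}

\begin{Proof}
Cut the convolution of lemma \ref{Lem:Little} into unit intervals. Apply \eqref{eq:CS}, \eqref{eq:shift} and Minkowski's inequality, noting that $\chi_3(u)(1+|u|)^{1/2}$ is integrable. With $X=\|Q-\hat q\|$, this gives $X\le c\,(\sigma\|z\|+\|\Delta\|+\|\rho\|)$. By lemma \ref{Lem:diss}, $\|z\|\le4\|\Delta\|+(2\|\rho\|X)^{1/2}$. Substitute, and absorb $X/2$ in the left side.
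\end{Proof}

\subsection{The stability condition}
\begin{Thm}\label{Thm:main}
There is an absolute constant $c_0>0$ with the following property. In the model of section \ref{sec:model}, assume (A1), (A2) and
\begin{equation}\label{eq:main}
\epsilon\,A^2\sigma R\,W^2\,\min(1,\ \lambda\,A\sigma R\,W)\le c_0 .
\end{equation}
Then in every stationary solution, $Q$ is almost surely constant and belongs to $\mathcal Q$. For the packet system, with any initial states and any $t_N\to\infty$,
$$\lim_{N\to\infty}\frac1{t_N}\int_0^{t_N}\mathbb E\ \mathrm{dist}(Q^N(t),\mathcal Q)\,dt=0 .$$
\end{Thm}

\begin{Proof}
The second statement follows from the first and theorem \ref{Thm:limit}. We keep $R=1$ and take $c_0\le1/33$.

By \eqref{eq:transport}, $\Phi_j$ preserves the measure $n_j\,dt$, and it is invertible outside a null set of this measure. The law $\pi_j=a_j/n_j$ satisfies $\pi_j\circ\Phi_j=\pi_jP_K$. So lemma \ref{Lem:response} gives, for almost every $t$ with $n_j(t)>0$ and for every $\kappa$,
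\begin{equation}\label{eq:orbit}
\Big|\frac{\pi_j(t)w}{F(\kappa)}-1\Big|\le\sum_{i\ge1}\gamma_i\,\big|K(\Phi_j^{-i}(t))-\kappa\big|,\qquad t-i\le\Phi_j^{-i}(t)\le t .
\end{equation}
The mean size $m$ is the average of the $\pi_jw$ with weights $n_j/n$. Note that $|m/\hat m-1|\le1/3$ implies $|\eta|\le\frac32|m/\hat m-1|\le\frac12$.

\emph{First case: $\epsilon A^2\sigma W^2\le c_0$.} Choose $Q^e\in\mathcal Q$, and take $\kappa=f(Q^e)$ and the constant $\hat m=F(\kappa)$. By \eqref{eq:orbit}, $|m/\hat m-1|\le\Gamma\epsilon\le1/3$. So $\hat m$ is a reference, with $\rho=0$ and $\hat q=Q^e$. Lemmas \ref{Lem:diss} and \ref{Lem:gain} give $\|z\|\le4\|\Delta\|$ and $\|Q-Q^e\|\le c\sigma\|\Delta\|$.

Since $(Q-Q^e)^\sharp(t)\le|Q(t)-Q^e|+\int_{t-1}^{t+1}|Q'|$, \eqref{eq:CS} yields $\|(Q-Q^e)^\sharp\|\le c\sigma\|\Delta\|$. The same bound holds for $\tilde Q$, which is an average of shifts of $Q$. By \eqref{eq:sharp},
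$$\|(K-\kappa)\sqrt B\|\le c\,\epsilon\sigma\|\Delta\| .$$

On the other hand, $\av{n_j\,(g\circ\Phi_j^{-i})}=\av{n_jg}$ for bounded stationary $g$. Indeed, by invariance of $n_j\,dt$, the two integrals over a long interval differ by a bounded amount. So \eqref{eq:orbit} and Jensen's inequality give $\av{n\,(m/\hat m-1)^2}\le\Gamma^2\av{n\,(K-\kappa)^2}$. As $n=C(1+\eta)B/\hat m$, it follows that
$$\|\Delta\|\le c\,\Gamma\,\|(K-\kappa)\sqrt B\|\le c\,c_0\,\|\Delta\| .$$
For small $c_0$ this forces $\|\Delta\|=0$, and then $Q=Q^e$.

\emph{Second case: $\epsilon\lambda A^3\sigma^2W^3\le c_0$.} Now $\lambda<\infty$ and $|K'|\le\epsilon|\tilde Q'|\le\epsilon\lambda$. Take $\hat m=F(K)$. By lemma \ref{Lem:response},
$$|\rho|\le\Gamma|K'|\le\frac1{AW},$$
so $|\hat m'|\le1$. Apply \eqref{eq:orbit} with $\kappa=K(t)$, and bound the $i$-th difference by $\int_{t-i}^t|K'|$. This gives
$$|m/\hat m-1|\le\Gamma h,\qquad h(t)=\int_0^\infty e^{-u/(AW)}\,|K'(t-u)|\,du .$$
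Since $\Gamma h\le\Gamma AW\epsilon\lambda\le1/3$, $\hat m$ is a reference.

The bound on $\rho$ shows that a shift by $u$ multiplies the norm by at most $e^{|u|/(2AW)}$. Hence $\|h\|\le2AW\|K'\|$. Also $h^\sharp(t)\le e^2h(t+1)$, so \eqref{eq:sharp} gives $\|\Delta\|\le c\,\Gamma AW\|K'\|$. By lemma \ref{Lem:gain},
\begin{equation}\label{eq:track}
\|Q-\hat q\|\le c\,\sigma^2A^3W^3\|K'\|\le c\,\epsilon\,\sigma^2A^3W^3\|\tilde Q'\| .
\end{equation}

Finally, multiply $\tilde Q'=\lambda(Q-\hat q)+\lambda(\hat q-\tilde Q)$ by $\tilde Q'/\hat m$ and take means. Both $\hat q$ and $\hat m$ are continuous functions of $\tilde Q$, so the last term has mean zero. Therefore
$$\|\tilde Q'\|^2\le\lambda\,\|Q-\hat q\|\,\|\tilde Q'\|\le c\,c_0\,\|\tilde Q'\|^2 .$$
For small $c_0$, $\tilde Q$ is constant. Then $Q=\tilde Q$, and $Q=\hat q$ by \eqref{eq:track}, which means $Q\in\mathcal Q$.
\end{Proof}

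\begin{Cor}\label{Cor:RED}
There is an absolute constant $c_1>0$ with the following property. Consider Reno with the profile \eqref{eq:RED}, where $p_0+p_{max}\le1/2$, and $p_0>0$ in the sliding version. Suppose that
$$\epsilon\le c_1\frac{T_{min}}{R^2W^2}\qquad\text{or}\qquad \epsilon\lambda\le c_1\frac{T_{min}^2}{R^4W^3}.$$
Then, for any initial states and any $t_N\to\infty$, the mean of $|Q^N-Q^e|$ over $[0,t_N]$ tends to zero in expectation, where $Q^e$ is the unique fixed point. If $Q^e>0$, the utilization of the link tends to one.
\end{Cor}

\begin{Proof}
Take $c_1=c_0/A^3$, with $A$ from theorem \ref{Thm:Reno}. The link is idle only when $Q^N=0$.
\end{Proof}

\section{Mixing latencies}\label{sec:mix}
In this section the sources are Reno and there is no averaging ($\lambda=\infty$), as in \cite{Rey06}.

\subsection{Stability equation}
Suppose $Q^e>0$ and $f'(Q^e)=\epsilon$. Let $K^e=f(Q^e)$ and $\tau_j=T_j+Q^e$. Write $P$ and $P'$ for $P_K$ and its derivative at $K^e$, $\pi$ for the stationary law of $P$, and $F^e=\pi w$. The constant solution is $a_j=\nu_j\pi/\tau_j$. The classes have bandwidth shares $x_j=\nu_jF^e/(C\tau_j)$, which sum to one.

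Perturb $Q$ by $e^{\xi t}$ and $a_j$ by $(\nu_j/\tau_j)\alpha_je^{\xi t}$, with $\mathrm{Re}\,\xi>0$. To first order, \eqref{eq:transport} becomes $\alpha_j(e^{\xi\tau_j}-P)=-\xi\pi+\epsilon\,\pi P'$, and this also implies the linearization of \eqref{eq:mass}. Equation \eqref{eq:queue} becomes $\xi=\sum_jx_j\,\alpha_jw/F^e$. So a growing mode of this form exists if and only if
\begin{equation}\label{eq:char}
\sum_jx_jZ_\xi(\tau_j)=0,\qquad Z_\xi(\tau)=\frac1{1-e^{-\xi\tau}}+\frac\epsilon\xi\,H(e^{\xi\tau}),
\end{equation}
where
$$H(\zeta)=-\frac1{F^e}\sum_{i\ge0}(\pi P'P^iw)\,\zeta^{-i-1}.$$
The vector $\pi P'$ has sum zero. By (A2), $H$ is therefore analytic for $|\zeta|>e^{-1/(AW)}$ and continuous in $K^e$.

Let $W=2M$. At $K^e=0$ all windows equal $W$, and a mark creates, after $d$ recovery rounds, a deficit of $M,M-1,\dots,1$ packets in successive rounds. Thus
\begin{equation}\label{eq:H0}
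H(\zeta)=\sum_{i=1}^M(M+1-i)\,\zeta^{-i-d}\qquad\text{at }K^e=0 .
\end{equation}

\subsection{Two close latencies}
\begin{Thm}\label{Thm:unstable}
Let $W\ge10$ be even, $\lambda=\infty$, and
$$\epsilon\,\tau\,W^2>4\pi^2 .$$
Then there are two classes of Reno sources, a capacity $C$ and a profile \eqref{eq:RED} of slope $\epsilon$ with $p_0>0$, such that $|\tau_j-\tau|<\tau/W$ for $j=1,2$ and \eqref{eq:char} has a root with positive real part. One can have $R\le3\tau$ and $\sigma\le3$. The instability persists under small changes of the parameters.
\end{Thm}

\begin{Proof}
Put $\omega=2\pi/\tau$, $\theta=\pi/(M+1)$ and $\tau_1=\tau(1+\frac1{W+2})$, so that $\omega\tau_1=2\pi+\theta$. Summing \eqref{eq:H0} gives, at $K^e=0$,
$$-\mathrm{Im}\,H(e^{\mathrm i\theta})=\frac{M+1}2\cot\frac\theta2+d\Big(\cot\frac\theta2-(M+1)\sin\theta\Big).$$
The last bracket is positive because $\cot(\pi/12)>\pi$. Since $\cot x\ge1/x-x/2$ on $(0,\pi/4]$, the first term is at least $(M+1)^2/\pi-\pi/8\ge W^2/(4\pi)$. Hence
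$$\mathrm{Re}\,Z_{\mathrm i\omega}(\tau_1)=\frac12+\frac\epsilon\omega\,\mathrm{Im}\,H(e^{\mathrm i\theta})\le\frac12-\frac{\epsilon\tau W^2}{8\pi^2}<0 .$$
Fix $K^e>0$ small enough that this real part is still negative.

Now let $\xi=\delta+\mathrm i\omega$. As $\delta\downarrow0$, $-Z_\xi(\tau_1)$ tends to a point of the open right half-plane. Also $H$ is bounded near $\zeta=1$, so uniformly for bounded real $r$,
$$\delta\,Z_\xi(\tau+\delta r)\longrightarrow\frac1{\tau+\mathrm i\omega r}.$$
As $r$ varies, the argument of this limit covers $(-\pi/2,\pi/2)$. For small $\delta>0$, the intermediate value theorem gives $\tau_2=\tau+O(\delta)$ such that $Z_\xi(\tau_2)$ is a positive multiple of $-Z_\xi(\tau_1)$. So \eqref{eq:char} holds for some $x_1,x_2>0$ of sum one.

It remains to realize these values. Choose $Min_{th}\le\tau/20$, $p_{max}\in(0,1/4]$ and, with $K^e$ small enough, $p_0=K^e/2$ and $Q^e=Min_{th}+K^e/(2\epsilon)\le\tau/10$. Put $T_j=\tau_j-Q^e$, take $\nu_j$ proportional to $x_j\tau_j$, and let $C=F^e\Lambda(Q^e)$. Since $F^e$ is close to $W$, we have $R\le2.3\,\tau$ and $T_{min}\ge0.8\,\tau$. The root persists by Hurwitz's theorem.
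\end{Proof}

So the first condition of corollary \ref{Cor:RED} has the right dependence on $W$. Theorem \ref{Thm:unstable} is a linear statement about the mean field equations. It says nothing on the amplitude of the oscillation, and the second class in its proof may be small.

\subsection{Comparison with one latency}
Mixing is the cause of this instability. With one latency, in the same limit $K^e=0$, equation \eqref{eq:char} has no root with $\mathrm{Re}\,\xi>0$ when $\epsilon\tau W\le1/2$. This is the order of Reynier's rule.

To see it, let $u=\xi\tau$ for such a root. Then $u=-\epsilon\tau(1-e^{-u})H(e^u)$, so $|u|\le\epsilon\tau W\le1/2$ by \eqref{eq:H0}. The equation can also be written
$$e^{(3/2+d)u}\,\frac{u/2}{\sinh(u/2)}+\epsilon\tau\sum_{i=0}^{M-1}(M-i)\,(e^{-u})^i=0 .$$
The first term has argument at most $1.25+0.02<\pi/2$ in absolute value. The sum has real part at least $M/2$, by positivity of the Fej\'er kernel and the minimum principle. This is a contradiction.

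In the example of \cite{Rey06}, $W=64$, the RTT at the onset of congestion is $10.4$ ms, and rule \eqref{eq:Reynier} gives a slope of $0.36\%$ over $1.6$ ms. Then $\epsilon\tau W^2\approx96$, whereas $4\pi^2\approx39.5$. In the packet-level mean field limit, this slope is linearly unstable at a suitable load for a mixture of two latencies about $1.5\%$ apart. By corollary \ref{Cor:RED}, the same network becomes globally stable when the averaging is slow enough.

\section{Conclusion}
For a marking router that does not overflow, the many-connection limit of self-clocked TCP can be derived from the packets and analysed globally. The FIFO queue dissipates the entropy of the arrival times of the rounds. This bounds the response of the queue to changes of window in terms of the extreme latencies alone, and it leads to the closed formula \eqref{eq:main}. A slope of order $1/W^2$ is safe for all mixtures within a fixed range of latencies and loads. A much steeper slope may fail without averaging, and it is safe with slow averaging.

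\section{Related Works}

\subsection{TCP modeling area}
Many-flow limits for RED were obtained in slotted time by Tinnakornsrisuphap and Makowski \cite{TM03}, and in continuous time with the Little-like formula in \cite{BMR02,MR06}. The model of \cite{Rey06} includes the ACK clock but mixes the packets of the connections uniformly over a round trip. Theorem \ref{Thm:limit} shows that under (A1) they cluster. Shenker, Zhang and Clark observed such clustering in simulations \cite{SZC90}. Passing to subsequential limits without proving their uniqueness follows the fluid limit method of queuing theory \cite{Dai95}.

\subsection{Control theory applied to TCP}
Condition \eqref{eq:main} has the same form as the rule of \cite{HMTG01}, with $W$ in place of the equilibrium window. That rule concerns the linearization of a fluid model with one RTT. Low, Paganini, Wang and Doyle gave a local condition for heterogeneous sources in a model of the same kind \cite{LPWD03}. To our knowledge, no earlier global condition covers a packet-level model with mixed latencies and with the queuing delay inside the loop.

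\subsection{ACK clock and FIFO queues}
The closest work on the ACK clock with several latencies is by Jacobsson, Andrew, Tang, Johansson, Hjalmarsson and Low \cite{JATJHL08,TAJJHL10}; see also \cite{Briat13}. They built fluid models that capture oscillations of the rates within an RTT, and they found that ratios of RTTs are critical for the stability of delay-based algorithms. Theorem \ref{Thm:unstable} exhibits a resonance of this kind for RED, and theorem \ref{Thm:main} excludes all sustained oscillations of the queue under \eqref{eq:main}. The use of entropy for FIFO fluid queues is due to Bramson \cite{Bra96}, in networks without congestion control.

\section{Further Works}
The main open case is a small buffer with tail drops, where a stable fixed point may coexist with a drop-tail cycle. It would also be useful to obtain a realistic value of $c_1$, to decide whether the factor $\sigma$ and the power $W^3$ are needed, and to estimate how large $N$ must be for the rounds to cluster.

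\end{document}
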